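# Testing: How Closely Can the Shortest Game Be Approximated?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cherniavsky and Statman proved that it is NP-complete to decide whether a member of a class of $p$ finite sets has a test of $k$ plays. We strengthen this to two inapproximability results that reach the lower order terms of the known algorithms. Assume the randomized Exponential Time Hypothesis and let $\varepsilon>0$. First, no polynomial time algorithm approximates the length of the shortest test within $\ln p-(3+\varepsilon)\ln\ln p$. The best ratio is therefore $\ln p-\Theta(\ln\ln p)$. Second, no algorithm running in $f(k)$ times a polynomial distinguishes length at most $k$ from length greater than $(k-k^{\varepsilon})\ln p$, although $(k-r)\ln p+O(1)$ is attainable for every fixed $r$. Both results also hold for set cover.

## Introduction

In the testing game of Cherniavsky and Statman [5], Player 1 chooses a set $A$ from a class $\mathcal S$ and plays elements of $A$. Player 2 answers with members of $\mathcal S$ that contain everything played so far. The game ends when $A$ is the only possible answer. Theorem 3 of [5] shows that it is NP-complete to decide whether $k$ plays suffice. The same quantity appears in learning theory as the size of a smallest teaching set [10].

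In this paper we ask how close to the shortest game an efficient Player 1 can come. For a class of $p$ sets, greedy play is within a factor $\ln p-\ln\ln p+O(1)$ of the optimum [20]. Theorem 12 rules out the factor $\ln p-(3+\varepsilon)\ln\ln p$ in polynomial time. Theorem 13 allows the running time to depend arbitrarily on the optimum $k$, and rules out the factor $(1-k^{\varepsilon-1})\ln p$. The exponent $-1$ in that result is optimal. Both theorems come from a single reduction.

## Preliminaries

We begin with what Player 1 can do. The following combination of enumeration and greedy choice is standard.

**Lemma 1.** Fix $r\ge 0$. If $A$ has a test of at most $k$ plays, where $k>r$, then a test of at most $r+\lceil (k-r)\ln p\rceil$ plays can be found in polynomial time.

*Proof:* Try every opening of at most $r$ plays. Continue each by always playing an element that eliminates the most remaining sets. After the right opening, $k-r$ elements suffice to finish, so each greedy play eliminates at least a $1/(k-r)$ fraction of the remaining rivals of $A$. After $\lceil (k-r)\ln p\rceil$ such plays, fewer than one rival is left. ∎

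Earlier lower bounds were stated for the equivalent set cover problem. After the work of Lund and Yannakakis [18], Feige [9] ruled out the ratio $(1-\varepsilon)\ln p$ unless NP has quasi-polynomial algorithms. Moshkovitz [19] and Dinur and Steurer [8] obtained the same bound from P $\ne$ NP. Feige also considered the lower order term. He ruled out $\ln p-c(\ln\ln p)^2$ for some constant $c$, assuming that NP $\not\subseteq \mathrm{ZTIME}(2^{n^{\eta}})$ for some $\eta>0$. Trevisan [21] proved a bound of $\ln b-O(\ln\ln b)$ for sets of constant size $b$. Theorem 12 reduces Feige's lower order term to the correct order, with a constant within a factor of about three of the greedy one.

For running times of the form $f(k)$ times a polynomial, Chen and Lin [4] ruled out constant ratios. Karthik, Laekhanukit and Manurangsi [14] and Lin [16] ruled out ratios $(\log p)^{1/\mathrm{poly}(k)}$. Recently Guruswami and Ren [11] reached $\log n/\log\log n$ on instances of size $n$, and Lin and Zheng [17] also obtained a near-logarithmic bound. These results assume only FPT $\neq$ W[1]. Our bounds are sharper than the earlier ones, but our hypothesis is stronger.

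Several ingredients of the proof are borrowed. Lemma 3 uses a small-bias construction of [1] and the Johnson bound. Lemma 4 is a simple agreement test on random blocks of constraints, in the spirit of [7]. Lemma 6 uses the algorithm of Kleitman and Winston [15]. One level of our random pointers is essentially a partition system of Feige [9]. The gain comes from arranging the pointers in a deep tree, and from a system of flags that handles the rare failures of the tree.

## Definitions

**Definition 1:** Let $\mathcal S$ be an explicitly listed class of $p$ subsets of a finite domain $D$. A *test* for $A\in\mathcal S$ is a subset of $A$ that is contained in no other member of $\mathcal S$. We write $\tau(A,\mathcal S)$ for the least size of a test. An algorithm *approximates $\tau$ within $\rho$* if it returns a number between $\tau$ and $\rho\tau$.

**Example 1:** Let $C_1,\dots,C_P$ be non-empty subsets of $D$, and let $\mathcal S$ consist of $D$ and the sets $D-C_i$. The tests for $D$ are exactly the sets that meet every $C_i$. This is the encoding used in [5], and all our instances have this form. Since $A=D$, it makes no difference whether Player 1 may also play negative examples.

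**Definition 2:** A *constraint system* consists of variables over an alphabet $\Sigma$, where $|\Sigma|\ge2$, and $m$ constraints on pairs of variables. Each variable occurs in at most $\Delta$ constraints. The system is *far* if every assignment violates at least $\delta m$ constraints. The *gap problem* is to distinguish satisfiable systems from far ones.

All algorithms may be randomized with bounded error. The *randomized Exponential Time Hypothesis* (rETH) says that 3SAT on $n$ variables requires time $2^{\Omega(n)}$ for such algorithms. We use the following known results.

**Theorem 2.** Assume rETH. There are constants $\Delta$, $\delta>0$ and $a\geq 1$ for which the following hold.

1. For some fixed alphabet, the gap problem cannot be solved in time $2^{O(m/\ln^a m)}$.
2. When the alphabet is part of the input, the gap problem cannot be solved in time $f(m)\,|\Sigma|^{O(m/\ln^a m)}$ for any computable $f$.

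Part 1 is the quasi-linear PCP theorem [3], [6] combined with sparsification [13]. Part 2 is due to Bafna, Karthik and Minzer [2]. Both are proved by reductions from 3SAT, so they apply to randomized algorithms. The bound $\Delta$ comes from the usual expander replacement [6], which changes $m$ and $\delta$ by constant factors independent of $\Sigma$.

For the rest of the paper fix $\varepsilon\in(0,1/2]$ and a constraint system with $m$ large. Asymptotic notation refers to $m\to\infty$ and is uniform in $\Sigma$. We set the following parameters.

- $\beta=\lceil\ln^{a+1}m\rceil$.
- $q$ is the least prime with $q\ge(8\beta)^{2/\varepsilon}$, and $\gamma=2\beta/q<1$.
- $d$ is the least integer with $q^d\ge m^{1+2\varepsilon}$, and $k=q^d$.
- $y=\lceil m\ln|\Sigma|/\ln^a m\rceil$.

Thus $q$ and $d$ are polylogarithmic in $m$, and
$$k=m^{1+2\varepsilon+o(1)},\qquad (8\beta)^d\le k^{\varepsilon/2}. \tag{1}$$
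We shall build a game that takes at most $k$ plays if the system is satisfiable, and more than $ky$ plays if it is far.

## The Domain of the Game

The elements of the domain will be cliques in a coloured graph. We first describe the colours. Call the $k$ vectors of $\mathbb F_q^d$ *types*. Given a list of $t$ non-zero linear forms on $\mathbb F_q^d$, called *columns*, a *colour* is a pair $(x,v)$ consisting of a column $x$ and a *row* $v\in\mathbb F_q$. Repeated forms count as different columns. There are $w=qt$ colours. A type $f$ *owns* the $t$ colours $(x,x(f))$, so each colour has $k/q$ owners.

**Lemma 3.** One can construct $t\le q^6d^2$ columns such that at most $(q^{-1}+q^{-2})t$ of them vanish on any given non-zero vector. For these columns:

(a) Two distinct types share at most $\gamma t$ colours.

(b) For any set of at most $\beta t$ colours, at most $q^2$ types own more than $\gamma t$ of them.

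*Proof:* Let $F$ be the smallest extension of $\mathbb F_q$ with $|F|\ge q^2d$. For each $(\lambda,\mu)\in F^2$ take the form $f\mapsto \mathrm{Tr}(\mu\sum_i f_i\lambda^{i-1})$. If $f\neq0$, the sum vanishes for fewer than $d$ values of $\lambda$. For every other $\lambda$, the form vanishes for a $1/q$ fraction of the $\mu$. Discarding the zero forms can only lower the vanishing fraction. This proves the first claim and (a).

For (b), let $e_f\in\mathbb R^w$ be the indicator vector of the colours of $f$, with $1/q$ subtracted from every coordinate. Then $\|e_f\|^2\le t$, and $\langle e_f,e_g\rangle\le t/q^2$ for $f\ne g$. Suppose $\ell$ types each own more than $\gamma t$ colours of the given set. Each of their vectors has inner product at least $\beta t/q$ with the indicator of that set. The Cauchy–Schwarz inequality, applied to their sum, gives
$$(\ell\beta t/q)^2\le \beta t\,(\ell t+\ell^2t/q^2).$$
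Hence $\ell\le q^2/(\beta-1)\le q^2$. ∎

In the graphs below, adjacent vertices always have different colours. A vertex set is *rainbow* if its colours are distinct. Put $\alpha=32/(\delta\beta t)$ and $\eta=\delta/(64\Delta)$.

**Lemma 4.** A randomized construction gives, with probability $1-o(1)$, a $w$-coloured graph $G_0$ on at most $n_0=w|\Sigma|^{4\alpha m}$ vertices with the following properties. If the system is satisfiable, $G_0$ has a $w$-clique. If it is far, every rainbow set of $j\ge\beta t$ vertices contains at least $\eta j^2$ ordered pairs of distinct non-adjacent vertices.

*Proof:* For each colour $i$ form a block $Q_i$ by including each constraint independently with probability $\alpha$. Let $\theta=\delta/48$. With probability $1-o(1)$, the following hold for all $i\ne i'$:

- $(1-\theta)\alpha m\le|Q_i|\le(1+\theta)\alpha m$;
- $|Q_i\cap Q_{i'}|\le(1+\theta)\alpha^2m$;
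- at most $4\Delta\alpha^2m$ constraints of $Q_i$ share a variable with a constraint of $Q_{i'}$.

Indeed, each count is a sum of $m$ indicators, each independent of all but $O(1)$ others, so its variance is $O(m)$. Since $w$ and $1/\alpha$ are $m^{o(1)}$, Chebyshev's inequality and a union bound suffice.

The vertices of colour $i$ are the assignments to the variables of $Q_i$ that satisfy $Q_i$. Two vertices of different colours are adjacent if they agree on their common variables. A satisfying assignment gives a $w$-clique.

Now let the system be far, and take a rainbow set of $j\ge\beta t$ vertices. Put $\mu=\alpha j\ge32/\delta$. Let $n_e$ count the vertices of the set whose blocks contain the constraint $e$. The first two estimates give
$$\sum_e(n_e-\mu)^2\le(3\theta\mu^2+2\mu)m.$$
So $n_e<\mu/2$ for at most $(12\theta+8/\mu)m\le\delta m/2$ constraints.

Give each variable a most frequent value among the vertices of the set that assign it, and an arbitrary value if none do. At least $\delta m/2$ constraints $e$ are violated and have $n_e\ge\mu/2$. For such an $e$, each of its $n_e$ vertices differs from the chosen value on some variable of $e$. That vertex disagrees with at least half of the vertices assigning this variable, hence with at least $\mu/4$ vertices. Thus $e$ yields at least $\mu^2/8$ ordered non-adjacent pairs. By the third estimate, each pair arises from at most $4\Delta\alpha^2m$ constraints. The number of pairs is therefore at least $\delta j^2/(64\Delta)$. ∎

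Next we make all small subgraphs sparse.

**Lemma 5.** From $G_0$ one obtains, with probability $1-o(1)$, a $w$-coloured graph $G$ on $e^{o(y/t)}$ vertices that retains both properties in Lemma 4. In addition, any set of at most $L=tky$ vertices of $G$ can be ordered so that each has fewer than $12w$ later neighbours in the set.

*Proof:* Let $M$ be the least $2w$-th power that is at least $\max(L^{2w},n_0)$. Replace each vertex by $M$ copies of the same colour. Join copies of adjacent vertices independently with probability $M^{-1/w}$. There are at most $M^2$ vertices, and
$$t\ln M\le 2tw\ln(2L)+t\ln w+4\alpha tm\ln|\Sigma|=(\ln y)^{O(1)}+O(y/\ln m)=o(y).$$

The property of rainbow sets is inherited. If $G_0$ has a $w$-clique, Chebyshev's inequality bounds the probability that no copy of it survives by
$$\sum_{j\ge2}\binom wj M^{-j}M^{j(j-1)/(2w)}\le(1+M^{-1/2})^w-1=o(1).$$

For $j\le L$, the probability that some $j$ vertices span at least $6wj$ edges is at most $M^{2j}(jM^{-1/w})^{6wj}\le M^{-j}$. The sum over $j$ is $o(1)$. Outside this event, every non-empty set of at most $L$ vertices has a vertex with fewer than $12w$ neighbours in the set. Removing such vertices one at a time gives the order. ∎

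**Lemma 6.** Let the system be far. There is a bound $B=m^{o(1)}$ with the following property. For every set $Z$ of at most $12w$ vertices of $G$, there are at most $B$ sets of colours, each of size at most $\beta t$, such that the colours of any clique in $Z$ lie in one of them.

*Proof:* Given a clique $K\subseteq Z$, we shrink a set $W\supseteq K$, starting from $W=Z$. Suppose $W$ has $j>\beta t$ colours, with $n_i$ vertices of colour $i$. For $z\in W$ and a colour $i$ other than that of $z$, let $r_i(z)$ count the non-neighbours of $z$ of colour $i$ in $W$.

Pick one vertex of each colour of $W$ uniformly at random and apply the rainbow property. Averaging shows that some $z$ has $\sum_i r_i(z)/n_i\ge\eta j$. Take the first such $z$ in a fixed order. If $z\notin K$, delete $z$. If $z\in K$, record $z$ and delete its non-neighbours of other colours. Stop when at most $\beta t$ colours remain.

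Let $\Phi=\sum_i\ln(1+n_i)$. Initially $\Phi\le12w$, and while the process runs, $\ln2\le\Phi\le j\ln(13w)$. Deleting $r$ of $n_i$ vertices lowers the $i$-th term by at least $r/(2n_i)$. So each recording step lowers $\Phi$ by at least $\eta j/2\ge\eta\Phi/(2\ln(13w))$. Hence $O(\ln^2w)$ vertices are recorded.

The set of recorded vertices determines the whole run. The number of possible final colour sets is therefore $\exp(O(\ln^3w))=m^{o(1)}$. ∎

The domain $D$ consists of all cliques of $G$ whose colours are exactly those owned by some type. We call these cliques *elements*. Each element has a unique type. By Lemma 5, $|D|+1\le e^y$.

## The Sets of Player 2

The rivals of $D$ will be complements of independent copies of a random set $C\subseteq D$. We construct $C$ in three steps.

*Columns.* Choose $x_1,\dots,x_d$ in turn, each uniformly among the columns outside the span of its predecessors. The forms in a proper subspace all vanish on some non-zero vector, so such a subspace contains at most $t/2$ columns. Thus, for every set $X$ of columns,
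$$\Pr[x_1,\dots,x_l\in X]\le(2|X|/t)^l. \tag{2}$$

*Pointers.* The *$l$-prefix* of an element is the sequence of its vertices in columns $x_1,\dots,x_l$. Give every prefix $s$ of length $0\le l<d$ an independent uniform pointer $\pi(s)\in\mathbb F_q$. An element of type $f$ is *called at time $0$* if, for each $l<d$, the pointer of its $l$-prefix equals $x_{l+1}(f)$.

*Flags.* Let $H=\lceil\log_2(4wky)\rceil$. For each $1\le n<H$, independently choose a uniform owner $g_n(i)$ of each colour $i$. Write $g_n(z)$ for the owner chosen for the colour of a vertex $z$. Form a set $X_n$ of flagged vertices by including each vertex independently with probability $\xi_n=2^{-n}/(kw)$. Put $X_H=\emptyset$. An element of type $f$ is *called at time $n$* if it contains some $z\in X_n$ with $g_n(z)=f$.

The set $C$ consists of the elements that, for some $0\le n<H$, are called at time $n$ and contain no vertex of $X_{n+1}$.

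**Lemma 7.** If $K$ is a $w$-clique of $G$, then $C$ always contains one of the $k$ elements lying inside $K$.

*Proof:* Start from the empty prefix and follow the pointers through the vertices of $K$. This determines rows $v_1,\dots,v_d$. The columns are independent, so there is a type $f$ with $x_l(f)=v_l$ for all $l$. Its element inside $K$ is called at time $0$.

Let $n$ be the last time at which an element inside $K$ is called, and let $c$ be such an element. If $c$ contained some $z\in X_{n+1}$, then the element of type $g_{n+1}(z)$ inside $K$ would be called at time $n+1$. So $c\in C$. ∎

For the rest of this section let the system be far, and fix a non-empty set $\Lambda$ of at most $ky$ elements. We shall bound from below the probability that $C$ misses $\Lambda$.

Order the vertices occurring in $\Lambda$ as in Lemma 5. Let $Z(z)$ consist of $z$ and its later neighbours. Any clique among these vertices whose first vertex is $z$ lies in $Z(z)$. Call the colour sets that Lemma 6 provides for $Z(z)$ the *boxes* of $z$. A type is *heavy* for a box if it owns more than $\gamma t$ of its colours.

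Let $I(z)$ be the set of types that are heavy for some box of $z$. By Lemma 3, $|I(z)|\le q^2B$. If $z$ is the first vertex of $c\in\Lambda$, then the type of $c$ is in $I(z)$. None of these objects depends on the random choices made for $C$.

**Definition 3:** A vertex $z$ is *unlucky at level $l\ge1$* if there are $f\in I(z)$ and $z'\in Z(z)$ such that the colours of $f$ in columns $x_1,\dots,x_l$ either

(a) all lie in one box of $z'$ for which $f$ is not heavy, or

(b) are all owned by one type $f'\in I(z')$ with $f'\ne f$.

Otherwise $z$ is *lucky at level $l$*. Every vertex is unlucky at level $0$. An element of $\Lambda$ is lucky or unlucky according as its first vertex is.

**Lemma 8.** Let $J=24wq^4B^2=m^{o(1)}$. A given vertex is unlucky at level $l$ with probability at most $J(4\beta/q)^l$. Elements of $\Lambda$ that have the same $l$-prefix and are lucky at level $l$ have the same type.

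*Proof:* Both claims are trivial for $l=0$. For $l\ge1$, there are at most $q^2B\cdot12w\cdot(B+q^2B)\le J$ choices of $f$, of $z'$, and of the box or the type $f'$. Each choice confines $x_1,\dots,x_l$ to a set of at most $\gamma t$ columns. Now apply (2).

Take two lucky elements with a common $l$-prefix. Let $z'$ be the earliest vertex of that prefix in our order. Then $z'\in Z(z)$ when $z$ is the first vertex of either element, and the colours of the prefix lie in a box of $z'$. Since (a) fails, both types are heavy for this box, so both belong to $I(z')$. Since (b) fails, they are equal. ∎

Give an element of $\Lambda$ *weight* $0$ if it is lucky at level $d-1$, and weight $\xi_1$ otherwise. For fixed columns, define $T\ge0$ by
$$e^{-T}=\mathbb E_\pi\prod_{c\in\Lambda\text{ called at time }0}\mathrm{weight}(c).$$

**Lemma 9.** The expectation of $T$ over the columns is at most $(1+k^{\varepsilon/2-1+o(1)})\,y$.

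*Proof:* Fix the columns. The prefixes of length less than $d$ of the elements of $\Lambda$ form a tree. For a node $s$ of length $l$, let $n(s)$ count the elements of $\Lambda$ with prefix $s$, and let $b(s)$ count those that are unlucky at level $l$.

Define $T(s)$ in the same way as $T$, but using only these elements and assuming that the pointers of the proper prefixes of $s$ lead to $s$. Pointers in different subtrees are independent. So for $l<d-1$,
$$e^{-T(s)}=\frac1q\sum_{v\in\mathbb F_q}e^{-T_v}, \tag{3}$$
where $T_v$ is the sum of $T(s')$ over the children $s'$ whose last vertex is in row $v$.

Put $u=q^{l-d}$ and $\omega=\ln(1/\xi_1)\geq 1$. We prove, from the leaves upward, that
$$T(s)\le n(s)(u+u^2)+R(s),\qquad\text{where}\quad R(s)=4q\omega u^2b(s)+\frac2q\sum_{s'\text{ child of }s}R(s'). \tag{4}$$

*Case 1: $b(s)=0$.* By Lemma 8, all elements with prefix $s$ have one type. Consider the independent events that the individual pointers agree with this type. Being called is increasing in these events, and has probability $u\le1/2$ for each element. Decreasing events in a product space are positively correlated (Harris's inequality [12]). Hence $e^{-T(s)}\ge(1-u)^{n(s)}\ge e^{-n(s)(u+u^2)}$.

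*Case 2: $b(s)\ge1$ and $l=d-1$.* Here $u=1/q$. The lucky elements all require the same value of $\pi(s)$. Exclude that value, or an arbitrary value if there are no lucky elements. Jensen's inequality over the other $q-1$ values gives
$$T(s)\le-\ln(1-u)+\frac{\omega\, b(s)}{q-1}\le u+u^2+2q\omega u^2b(s).$$

*Case 3: $b(s)\ge1$ and $l<d-1$.* Let $v_0$ be a row containing the next vertex of every element with prefix $s$ that is lucky at level $l$. Put $\theta=qu/(1+qu)$, and define a distribution $\nu$ on the rows by
$$\nu(v_0)=\frac{1-\theta}q,\qquad \nu(v)=\frac1q\Big(1+\frac\theta{q-1}\Big)\quad(v\ne v_0).$$
Jensen's inequality applied to (3) gives
$$T(s)\le\sum_v\nu(v)\ln(q\nu(v))+\sum_v\nu(v)T_v .$$
The first sum is at most $q\sum_v\nu(v)^2-1=\theta^2/(q-1)\le2qu^2$.

In the second sum, apply (4) to the children, whose parameter is $qu$. An element in row $v_0$ contributes exactly $\nu(v_0)\,qu(1+qu)=u$. There are at most $b(s)$ other elements, and each contributes
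$$u\Big(1+qu+\frac{qu}{q-1}\Big)\le u+2qu^2 .$$
Each $R(s')$ has coefficient at most $2/q$. Since $b(s)\ge1$, these estimates prove (4).

At the root $u=1/k$. Let $b_l$ count the elements of $\Lambda$ that are unlucky at level $l$. Unrolling (4) gives
$$T\le y+\frac yk+\frac{4q\omega}{k^2}\sum_{l<d}(2q)^l\,b_l .$$
By Lemma 8, $\mathbb E\,b_l\le kyJ(4\beta/q)^l$. So the last term has expectation at most $4q\omega J(8\beta)^d\,y/k$. Since $q\omega J=k^{o(1)}$, the lemma follows from (1). ∎

**Lemma 10.** $\Pr[C\cap\Lambda=\emptyset]\ge\frac12\exp\big(-(1+k^{\varepsilon-1})y\big)$.

*Proof:* Let $Y_1$ be the set of vertices that are unlucky at level $d-1$. For $1\le n<H$, say that $z$ *addresses* $c\in\Lambda$ at time $n$ if $z\in c$ and $g_n(z)$ is the type of $c$. Let $W_n$ be the set of vertices that address some element of $\Lambda$ at time $n$. Let $Y_{n+1}$ be the set of first vertices of the elements addressed at time $n$ by vertices of $Y_n$. These sets depend only on the columns and the chosen owners, and $Y_n$ is independent of $g_n$.

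Put $\rho_n=\max_z\Pr[z\in Y_n]$. Lemma 8 and (1) give
$$\rho_1\le qJ(4\beta)^d/k\le k^{\varepsilon/2-1+o(1)}.$$
If $z\in Y_{n+1}$, then some $z'\in Z(z)\cap Y_n$ has $g_n(z')\in I(z)$. Hence
$$\rho_{n+1}\le12w\cdot q^2B\cdot\frac qk\,\rho_n\le\frac{\rho_n}2 .$$
There are at most $tky$ pairs $(z,c)$ with $z\in c\in\Lambda$, and in each pair $z$ addresses $c$ with probability $q/k$. Therefore
$$\mathbb E|W_n|\le wy,\qquad \mathbb E|Y_{n+1}|\le wy\rho_n . \tag{5}$$
In particular, the event $F$ that $Y_H=\emptyset$ has probability at least $1-wy2^{2-H}\ge1-1/k$.

Suppose that $F$ holds together with the following conditions:

1. Every element of $\Lambda$ called at time $0$ has its first vertex in $Y_1\cap X_1$.
2. $X_n$ is disjoint from $W_n-Y_n$ for $1\le n<H$.
3. $Y_n\subseteq X_n$ for $2\le n<H$.

Then $C$ misses $\Lambda$. Indeed, calls at time $0$ are handled by condition 1. If $c\in\Lambda$ is called at time $n\ge1$, then by condition 2 it is addressed by a vertex of $Y_n$. Its first vertex is then in $Y_{n+1}$. By $F$ we have $n+1<H$, and by condition 3 this vertex is in $X_{n+1}$.

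Given the columns and the owners, the three conditions depend on disjoint sets of independent random choices. The first has probability at least $e^{-T}$. So all three hold with probability at least $e^{-U}$, where
$$U=T+\sum_{1\le n<H}2\xi_n|W_n|+\sum_{2\le n<H}|Y_n|\ln(1/\xi_n)\ \ge 0 .$$
By (5), the two sums have expectations at most $2y/k$ and $6wy\rho_1\ln(2kw)$. With Lemma 9 this gives $\mathbb E\,U\le(1+k^{\varepsilon/2-1+o(1)})y$. Finally, Jensen's inequality conditional on $F$ yields
$$\Pr[C\cap\Lambda=\emptyset]\ge\Pr[F]\exp\big(-\mathbb E\,U/\Pr[F]\big).$$
For large $m$ this is at least the stated bound. ∎

## Testing Near the Greedy Bound

It remains to take enough copies of $C$. Let
$$P=\Big\lceil4ky^2\exp\big((1+k^{\varepsilon-1})y\big)\Big\rceil .$$

**Lemma 11.** In randomized time $e^{O(y)}$ one can produce $D$ and subsets $C_1,\dots,C_P$ such that the following holds with probability $1-o(1)$. If the system is satisfiable, some set of $k$ elements meets every $C_i$. If it is far, no set of at most $ky$ elements does.

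*Proof:* Build $G$ and $D$, abandoning the construction in the unlikely event that a block in Lemma 4 is too large. Draw $P$ independent copies of $C$. Every object involved has size $e^{O(y)}$ and can be listed in that time.

The satisfiable case is Lemma 7. In the far case there are at most $(|D|+1)^{ky}\le e^{ky^2}$ sets of at most $ky$ elements. By Lemma 10, each of them meets all the $C_i$ with probability at most $e^{-2ky^2}$. A union bound finishes the proof. ∎

If some $C_i$ is empty, we may declare the system far at once. Otherwise Example 1 gives a class $\mathcal S$ of $p\le P+1$ sets. Distinguishing $\tau(D,\mathcal S)\le k$ from $\tau(D,\mathcal S)>ky$ then solves the gap problem.

**Theorem 12.** Assume rETH, and let $c>3$. No polynomial time algorithm approximates $\tau(A,\mathcal S)$ within
$$\ln p-c\ln\ln p$$
for all classes of sufficiently large size $p$.

*Proof:* Choose $\varepsilon$ with $3+2\varepsilon<c$, and apply Lemma 11 to a system over the fixed alphabet of Theorem 2(1). Then $y=m^{1-o(1)}$ and $y\le m\le k^{1-\varepsilon}$, so $k^{\varepsilon-1}y\le1$. By (1),
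$$\ln(P+1)=y+(3+2\varepsilon+o(1))\ln m,\qquad \ln\ln(P+1)=(1-o(1))\ln m .$$
Hence $\ln(P+1)-c\ln\ln(P+1)\le y$ for large $m$.

If $p\le ky$, then $\tau<ky$ and we declare the system satisfiable. Otherwise $p$ is large, and by monotonicity $\ln p-c\ln\ln p\le y$. The supposed algorithm then returns at most $ky$ in the satisfiable case and more than $ky$ in the far case. The total time is $e^{O(y)}=2^{O(m/\ln^am)}$, contrary to Theorem 2(1). ∎

**Theorem 13.** Assume rETH, and let $0<\sigma<1$. For no computable $f$ is there an algorithm running in time $f(k)(p|D|)^{O(1)}$ that, for all large $k$ and $p$, distinguishes
$$\tau(A,\mathcal S)\le k\qquad\text{from}\qquad\tau(A,\mathcal S)>(k-k^{\sigma})\ln p .$$

*Proof:* Take $\varepsilon=\sigma/2$ and a system as in Theorem 2(2). Note that $k$ depends only on $m$. If necessary, add letters that satisfy no constraint until $y\ge k^3$. This changes neither satisfiability nor farness, and the number of added letters is bounded by a function of $m$.

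Apply Lemma 11, and dispose of the case $p\le ky$ as before. We have
$$\ln p\le(1+k^{\varepsilon-1})y+\ln(6ky^2)\le(1+2k^{\varepsilon-1})y .$$
Since $k^\sigma\ge2k^\varepsilon$ for large $m$, it follows that $(k-k^\sigma)\ln p\le ky$. The supposed algorithm therefore solves the gap problem in time $f(k)e^{O(y)}$. This is at most $f'(m)|\Sigma|^{O(m/\ln^am)}$ for a computable $f'$, contrary to Theorem 2(2). ∎

## Conclusions

Under rETH, the best polynomial time ratio for the shortest testing game is $\ln p-\Theta(\ln\ln p)$. When the time may depend arbitrarily on the optimum $k$, the coefficient $k$ in the greedy bound $k\ln p$ can be lowered by any constant, but not by any fixed positive power of $k$. By Example 1, the same statements hold for hitting set with $p$ sets, and hence for set cover with $p$ points.

We have not determined the coefficient of $\ln\ln p$, which lies between 1 and 3. Our value 3 comes from the factor $ky^2$ in the union bound of Lemma 11, so a more economical choice of the sets of Player 2 might lower it. We also leave open whether the reduction can be derandomized, and whether Theorem 13 holds with every unbounded function of $k$ in place of $k^\sigma$.
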